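\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\hat{w}}
\newcommand{\wg}{w^{\dagger}}
\newcommand{\diag}{\mathrm{diag}}

\title{Moment convergence with relative error for regularized estimators
with multiple and mixed rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masuda and Shimizu (2017) proved a polynomial tail bound and convergence of
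moments for regularized $M$-estimators with several rates. For a component
that the regularization accelerates, their theorem says only that the scaled
moments tend to zero. We show that the moments and tail probabilities of every
component agree with those of a Gaussian quadratic problem up to a vanishing
\emph{relative} error, plus a term smaller than any power of the accuracy of
the Gaussian approximation. The exponent in the relative error is optimal.
The bound is uniform over nonrandom component-wise regularization terms
subject only to lower semicontinuity and a lower bound, and it requires
neither convexity nor a smooth distribution of the data. It yields moment
convergence at the true mixed rates and exact asymptotics for the zero
components of bridge-type estimators. We verify the conditions for a
discretely observed ergodic diffusion.
\end{abstract}

\section{Introduction}

This paper is about the exact size of the moments of a regularized estimator
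whose components converge at different speeds. We first recall the setting.
A parameter $\theta\in\Theta\subset\R^d$ with true value $\theta_0$ is
estimated by a minimizer $\hat\theta_n$ of
\begin{equation}\label{contrast}
\mathbb{H}_n(\theta)=M_n(\theta)+\sum_{k=1}^dR_{n,k}(\theta_k),
\end{equation}
where $M_n$ is, for instance, a negative quasi-log-likelihood. For a diagonal
rate matrix $A_n$, the principal part is usually locally asymptotically
quadratic:
\begin{equation}\label{laq}
\M_n(w):=M_n(\theta_0+A_nw)-M_n(\theta_0)
=-\Delta_n\cdot w+\tfrac12\Gamma[w,w]+r_n(w),
\end{equation}
with $\Gamma[w,w]=w^\top\Gamma w$ and a small remainder $r_n$. Put
$\wh_n=A_n^{-1}(\hat\theta_n-\theta_0)$. Weak convergence of $\wh_n$ implies
convergence of its moments once we have the polynomial type large deviation
inequality (PLDI) of Yoshida \cite{Yos11},
\begin{equation}\label{pldi}
\sup_n\sup_{r>0}r^KP(|\wh_n|\ge r)<\infty\qquad\text{for every }K>0.
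\end{equation}

Masuda and Shimizu \cite[Theorem 3.20]{MS} proved \eqref{pldi} for
\eqref{contrast} with two rates, and deduced moment convergence whenever
$\wh_n$ has a weak limit. Kinoshita and Yoshida \cite{KY} showed that the
PLDI passes from a general quasi-likelihood field to its penalized version,
and bounded the probability of wrong selection from above. Moment bounds for
penalized least-squares approximations are given in \cite{SY,DFII}, and limit
laws under non-standard conditions in \cite{YY}.

Regularization often makes a component converge faster than $A_n$ indicates.
This is the mixed-rates phenomenon of Radchenko \cite{Rad08}, and the zero
components of a sparse estimator are the standard example. The moment results
just cited give upper bounds for such a component, but not its order of
magnitude. Normal approximations with an absolute error, such as
\cite{BF,Lou} for smooth criteria, cannot supply it either, since the
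quantities of interest may be much smaller than the error. Exact formulae are
known for particular penalties in Gaussian linear models \cite{PL,ES}.

Our main result, Theorem \ref{thm:main}, determines these quantities. Suppose
that $r_n$ is of order $\ep_n$, and that $\Delta_n$ differs from a normal
vector $Z_n$ by a term of the same order. Let $\wg_n$ be the minimizer
obtained by deleting $r_n$ and replacing $\Delta_n$ by $Z_n$, while keeping
the nonrandom regularization terms. Then, for all $\delta,K>0$, every
component $k$ and every monotone $g$ of polynomial growth,
\begin{equation}\label{intro}
E\big|g(\wh_{n,k})-g(\wg_{n,k})\big|
\le C\ep_n^{1-\delta}\,E\big|g(\wg_{n,k})\big|+C\ep_n^K .
\end{equation}
This sharpens both conclusions of \cite[Theorem 3.20]{MS}. The tail bound
becomes a two-sided approximation with relative error. Moments are
approximated under any component-wise rescaling that is polynomial in
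$\ep_n^{-1}$, and no weak limit of $\wh_n$ has to be assumed. The conditions
on $M_n$ follow from those of \cite{MS} together with asymptotic normality of
the score. The terms $R_{n,k}$ may be non-convex, discontinuous or
infinite-valued, and their shape may change with $n$. We know of no earlier
bound of the form \eqref{intro}.

The proof rests on a deterministic fact. Although the solution of the
quadratic problem may jump as the score varies, its $k$th component is
monotone along a direction depending only on $\Gamma$, and this monotonicity
is stable under perturbation. For arbitrary data-dependent regularization,
such as the adaptive lasso, we obtain in this way pathwise bounds for each
component (Theorem \ref{thm:sandwich}), but we do not claim \eqref{intro}.

Section \ref{sec:setup} fixes the notation. Section \ref{sec:asymp} contains
the general results, explicit constants for bridge-type regularization, and
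examples showing what cannot be improved. Section \ref{sec:diff} treats an
ergodic diffusion observed at high frequency. Appendix \ref{app} derives our
conditions from those of \cite{MS}.

\section{Setup}\label{sec:setup}

Let $\Theta\subset\R^d$ be a bounded convex domain containing $\theta_0$, and
let $\hat\theta_n$ be a measurable minimizer of \eqref{contrast} over
$\overline\Theta$, assumed to exist. Let
$A_n=\diag(\rho_{n,1},\dots,\rho_{n,d})$ with positive nonrandom entries
tending to zero, and $\mathbb{U}_n=A_n^{-1}(\overline\Theta-\theta_0)$. The
case treated in \cite{MS} is $\theta=(\alpha,\beta)\in\R^p\times\R^q$ with
$A_n=\diag(s_nI_p,t_nI_q)$ and $s_n=o(t_n)$.

We write $X_n=\OO(b_n)$ if $X_n/b_n$ is bounded in $L^K(P)$ for every $K$.
The letters $C$ and $c$ denote positive constants that may change from line
to line. Estimates involving $n$ are meant for all large $n$.

The functions $R_{n,k}:\R\to(-\infty,\infty]$ may be random and are finite at
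$\theta_{0,k}$. We localize them as
\[
Q_{n,k}(x)=R_{n,k}(\theta_{0,k}+\rho_{n,k}x)-R_{n,k}(\theta_{0,k}),
\]
and let $\Lambda_n\ge1$ be a random variable such that
\begin{equation}\label{lower}
Q_{n,k}(x)\ge-\Lambda_n(1+|x|),\qquad x\in\R,\quad 1\le k\le d.
\end{equation}
No upper bound on $Q_{n,k}$ is imposed.

In \cite{MS}, $R_{n,k}$ is a random weight $\lambda_{n,k}\ge0$ times a
non-negative function that vanishes at zero and satisfies a Lipschitz bound
at each other point. Then \eqref{lower} holds with
$\Lambda_n=1+C\max\{\rho_{n,k}\lambda_{n,k}:\theta_{0,k}\ne0\}$, which is
$\OO(1)$ by the second part of \cite[Assumption 3.19]{MS}. If instead
$0\le R_{n,k}\le C\log n$, then \eqref{lower} holds with
$\Lambda_n=O(\log n)$ for every $\theta_0$, even one that varies with $n$.

\section{Asymptotics}\label{sec:asymp}

\subsection{Upper bound for the tail}

We begin with a global condition on the principal part.

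\begin{assum}\label{A1}
There are a constant $\chi>0$ and random variables $1\le\xi_n=\OO(1)$ such
that $\M_n(w)\ge\chi|w|^2-\xi_n$ for all $w\in\mathbb{U}_n$.
\end{assum}

Comparing the contrast at $\hat\theta_n$ and at $\theta_0$ gives
$\chi|\wh_n|^2\le\xi_n+d\Lambda_n(1+|\wh_n|)$, which proves the following.

\begin{thm}\label{thm:pldi}
Under Assumption \ref{A1} we have $|\wh_n|\le C(\xi_n+\Lambda_n)$. If
$\Lambda_n=\OO(1)$, then \eqref{pldi} holds, and weak convergence of $\wh_n$
to $\wh_0$ implies $Ef(\wh_n)\to Ef(\wh_0)$ for all continuous $f$ of
polynomial growth.
\end{thm}

By Lemma \ref{lem:MS}, this contains \cite[Theorem 3.20]{MS}. It is only a
preliminary step here. That the PLDI needs no upper bound on the
regularization of the zero components already appears in
\cite[Theorem 1]{KY}.

\subsection{Component-wise comparison}

\begin{assum}\label{A2}
There is a positive nonrandom sequence $\ep_n\to0$ with the following
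properties.
\begin{enumerate}
\item The expansion \eqref{laq} holds with a nonrandom positive definite
symmetric $\Gamma$ and $|\Delta_n|\le\xi_n$. For some $\nu\ge1$ the ball
$\{|w|\le\ep_n^{-1/\nu}\}$ lies in $\mathbb{U}_n$, and on this ball
\[
|r_n(w)-r_n(w')|\le\ep_n\xi_n(1+|w|+|w'|)^\nu|w-w'|.
\]
\item Each $R_{n,k}$ is lower semicontinuous, and
$\Lambda_n=\OO(\ep_n^{-\kappa})$ for every $\kappa>0$.
\end{enumerate}
\end{assum}

For $z\in\R^d$, let $\Pi_n(z)$ be the lexicographically smallest minimizer
over $\R^d$ of
\begin{equation}\label{gauss}
w\mapsto-z\cdot w+\tfrac12\Gamma[w,w]+\sum_kQ_{n,k}(w_k).
\end{equation}
Problems of this form describe the weak limits in \cite{KF}. The map $\Pi_n$
is Borel. The tie-breaking rule matters only on a Lebesgue null set, because
every minimizer is a subgradient at $z$ of a finite convex function, namely
minus the minimum value. Comparison with $w=0$ shows that every minimizer
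satisfies
\begin{equation}\label{Pibound}
|w|\le C(|z|+\Lambda_n).
\end{equation}

The direction associated with the $k$th component is $\ell=\ell^k\in\R^d$,
defined by
\[
\ell_k=1,\qquad \ell_j=-\Gamma_{kj}\quad(j\ne k).
\]
To explain its role we consider a deterministic problem. Let $L\ge2$ and
\begin{equation}\label{Phi}
\Phi(w)=\tfrac12\Gamma[w,w]+\sum_jQ_j(w_j),\qquad
\Phi_z(w)=\Phi(w)-z\cdot w,
\end{equation}
where each $Q_j:\R\to(-\infty,\infty]$ is lower semicontinuous, finite at $0$
and infinite outside $[-L,L]$. For $\eta\ge0$ let
\[
S_\eta(z)=\{w:\ \Phi_z(w)\le\Phi_z(w')+\eta|w-w'|\text{ for all }w'\}
\]
be the set of approximate minimizers in the sense of Ekeland \cite{Eke}.
Note that $\emptyset\ne S_\eta(z)\subset S_{\eta+|z-z'|}(z')$.

The next lemma uses the exchange argument of monotone comparative statics
\cite{Top}, although no sign condition on $\Gamma$ is needed. The quantity
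$z_k+\ell\cdot w$ is the Minty parameter \cite{Min} of the scalar problem
solved by $w_k$ when the other components are held fixed.

\begin{lem}\label{lem:order}
Let $w\in S_\eta(z)$ and $w'\in S_{\eta'}(z')$, where $\eta+\eta'\le1$.
\begin{enumerate}
\item If $w_k>w'_k$, then $z_k+\ell\cdot w>z'_k+\ell\cdot w'-\eta-\eta'$.
\item If $z'=z+s\ell$ with $s>0$ and $s^2\ge4\sqrt d\,L(\eta+\eta')$, then
$w_k\le w'_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $D=w-w'$ and suppose that $D_k>0$. Exchanging the $k$th components gives
the points $\bar w=w-D_ke_k$ and $\bar w'=w'+D_ke_k$, and leaves the sum of
the regularization terms unchanged. Hence
\begin{align*}
-(\eta+\eta')D_k
&\le\Phi_z(\bar w)+\Phi_{z'}(\bar w')-\Phi_z(w)-\Phi_{z'}(w')\\
&=D_k\Big(z_k-z'_k-\sum_{j\ne k}\Gamma_{kj}D_j\Big)
=D_k(z_k-z'_k+\ell\cdot D-D_k),
\end{align*}
which proves the first claim.

In the situation of the second claim, $s\ge2(\eta+\eta')$, so $D_k>0$ would
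give $\ell\cdot D>s/2$. On the other hand, adding
$\Phi_z(w)\le\Phi_z(w')+\eta|D|$ and
$\Phi_{z'}(w')\le\Phi_{z'}(w)+\eta'|D|$ yields
\[
s\,\ell\cdot D\le(\eta+\eta')|D|\le2\sqrt d\,L(\eta+\eta')\le s^2/2,
\]
a contradiction.
\end{proof}

We now place the estimator in this framework. Take $L=\ep_n^{-\kappa}$ with a
small $\kappa\in(0,1/(\nu+5))$, let $Q_j=Q_{n,j}$ on $[-L,L]$, and set
\[
G_n=\{\xi_n+\Lambda_n\le\sqrt L\}.
\]
Then $P(G_n^c)=O(\ep_n^K)$ for every $K$. On $G_n$, Theorem \ref{thm:pldi}
gives $\wh_n\in[-L,L]^d\subset\mathbb{U}_n$. Since $\wh_n$ minimizes
$\Phi_{\Delta_n}+r_n$ over this cube,
\begin{equation}\label{inS}
\wh_n\in S_{\eta_n}(\Delta_n)\quad\text{on }G_n,\qquad
\eta_n=C\ep_nL^{\nu+1}.
\end{equation}
By \eqref{Pibound}, on $G_n$ the functions $\Phi_z$ and \eqref{gauss} have
the same minimizers whenever $|z|\le2\sqrt L$. Taking $\kappa$ small and
applying Lemma \ref{lem:order}.2 in both directions, we obtain the following.

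\begin{thm}\label{thm:sandwich}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\delta\in(0,1/2)$.
Outside an event whose probability is $O(\ep_n^K)$ for every $K$,
\[
\Pi_{n,k}\big(\Delta_n-\ep_n^{1/2-\delta}\ell^k\big)\le\wh_{n,k}\le
\Pi_{n,k}\big(\Delta_n+\ep_n^{1/2-\delta}\ell^k\big),\qquad1\le k\le d.
\]
\end{thm}

The regularization terms may depend on the data in any way here. The whole
error lies in the argument of $\Pi_{n,k}$, so the bounds remain informative
however strongly the $k$th component is shrunk.

\subsection{Tail probabilities and moments with relative error}

\begin{assum}\label{A3}
For a fixed positive definite $\Sigma$ there are random vectors
$Z_n\sim N_d(0,\Sigma)$, on an extension of the probability space, such that
$\Delta_n-Z_n=\OO(\ep_n)$.
\end{assum}

We will use Strassen's theorem \cite{Str} in the following form. If two laws
on $\R^d$ satisfy $\mu(A)\le\mu'(A^r)+r'$ for all closed $A$, where $A^r$ is
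the closed $r$-neighbourhood, then they have a coupling in which the distance
exceeds $r$ with probability at most $r'$.

In particular, Assumption \ref{A3} holds for some $\ep_n\to0$ as soon as
$\Delta_n=\OO(1)$ converges weakly to $N_d(0,\Sigma)$. Indeed, if the
Prokhorov distance is less than $\varpi_n\to0$, then Strassen's coupling has
$L^K$ error $O(\varpi_n^{1/(2K)})=O(1/|\log\varpi_n|)$, and $\ep_n$ may be
enlarged in Assumption \ref{A2}.1. For normalized sums of centered i.i.d.\
vectors with covariance $\Sigma$ and all moments, lattice or not, the
Wasserstein distance of every order is $O(n^{-1/2})$ \cite{Bon}. Strassen's
theorem then gives Assumption \ref{A3} with $\ep_n=n^{-1/2+\delta}$ for any
small $\delta>0$.

Theorem \ref{thm:sandwich} loses a square root. The next lemma recovers it by
showing that the worst case occurs only for a small set of scores. Let
$Z\sim N_d(0,\Sigma)$ have density $\phi$. In the setting \eqref{Phi}, let
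$\Pi$ be any Borel selection from $S_0$.

\begin{lem}\label{lem:boundary}
Let $H\subset\R$ be an open or closed half-line, and let
$0<\eta\le(8\sqrt d\,L^3)^{-1}$. Let $\EE$ be the set of $z\in[-L,L]^d$ for
which $S_\eta(z)$ contains both a point with $w_k\in H$ and a point with
$w_k\notin H$. Then $\EE$ is contained in a Borel set $\EE'$ such that
\[
P(Z\in\EE')\le CL^{4d}\,\eta\log(L/\eta)\,P\big(\Pi_k(Z)\in H\big),
\]
where $C$ depends only on $d$, $\Gamma$ and $\Sigma$.
\end{lem}

\begin{proof}
By the reflection $(w,z)\mapsto(-w,-z)$ we may suppose that $H$ is unbounded
above. Put $A=\{z:\Pi_k(z)\in H\}$. It suffices to show that
\begin{equation}\label{two}
\sup_{\EE}\phi\le CL^{3d}P(Z\in A),\qquad
|\EE|\le CL^{d-1}\eta\log(L/\eta),
\end{equation}
where $|\EE|$ is the outer Lebesgue measure.

\smallskip
\emph{Step 1: the density on $\EE$.}
Let $z\in\EE$, choose $w\in S_\eta(z)$ with $w_k\in H$, and put
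$r=(8\sqrt d\,L^3)^{-1}$. If $|z'-z|\le r$, then $w\in S_{2r}(z')$, and Lemma
\ref{lem:order}.2 with $s=1/L$ gives $z'+\ell/L\in A$. Thus $A$ contains a
ball of radius $r$ lying within distance $C/L$ of $z$. Since
$|z|\le\sqrt d\,L$, we have $\phi\ge c\phi(z)$ on that ball. This proves the
first bound in \eqref{two}.

\smallskip
\emph{Step 2: coordinates along $\ell$.}
For the second bound it is enough to treat $\EE\setminus A$. The set
$\EE\cap A$ takes the same form after reflection and passage to the
complement of $H$. Suppose that $\EE\setminus A$ is not empty, and define
\[
t=\sup\{z'_k+\ell\cdot\Pi(z'):\ z'\notin A\}.
\]
By Lemma \ref{lem:order}.1, $t$ is finite and
\begin{equation}\label{level}
z_k+\ell\cdot w\ge t-\eta\qquad\text{whenever }w\in S_\eta(z),\ w_k\in H.
\end{equation}
Write $z=y+z_k\ell$ with $y_k=0$. This change of variables has unit Jacobian,
and $|y|\le CL$ for $z\in\EE$. By Lemma \ref{lem:order}.2 with zero
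tolerances, $A+s\ell\subset A$ for $s>0$. Hence
\[
b(y)=\sup\{s:\ y+s\ell\notin A\}
\]
is Borel. The same lemma shows that $0\le b(y)-z_k<\infty$ for
$z\in\EE\setminus A$. On the hyperplane $\{y_k=0\}$ define the convex
function
\begin{equation}\label{psi}
\psi(y)=\max_w\big\{y\cdot w-\Phi(w)-\tfrac12(\ell\cdot w-t)^2\big\},
\end{equation}
which is $L$-Lipschitz in each coordinate. For $j\ne k$ and $h>0$ put
\[
\psi_{j,h}(y)=\psi(y+he_j)+\psi(y-he_j)-2\psi(y)\ge0.
\]

\smallskip
\emph{Step 3: a large value of $b(y)-z_k$ forces large curvature of $\psi$.}
Let $z\in\EE\setminus A$ with $b(y)-z_k>s\ge2\eta$, and put
$\vartheta=\eta/s\le1/2$. Then $z'=z+s\ell\notin A$. Choose $w\in S_\eta(z)$
with $w_k\in H$, and set $w'=\Pi(z')$, $D=w-w'$ and
$F(x)=z'_k+\ell\cdot x-t$. By \eqref{level} and the definition of $t$,
\[
F(w)\ge s-\eta\ge s/2,\qquad F(w')\le0.
\]
So $\ell\cdot D=F(w)-F(w')$ is at least $s/2$, and it bounds both $|F(w)|$
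and $|F(w')|$. Furthermore,
\begin{equation}\label{defect}
0\le\Phi_{z'}(w)-\Phi_{z'}(w')\le\eta|D|-s\,\ell\cdot D.
\end{equation}
It follows that
\begin{equation}\label{sizes}
s/2\le\ell\cdot D\le\vartheta|D|,\qquad
\eta=\vartheta s\le2\vartheta^2|D|.
\end{equation}

The function maximized in \eqref{psi} differs from $-\Phi_{z'}-F^2/2$ by a
constant, and the latter is everywhere at most $-\Phi_{z'}(w')$. By
\eqref{defect} and \eqref{sizes}, both $w$ and $w'$ therefore attain the
maximum in \eqref{psi} to within
\[
\eta|D|+\tfrac12(\ell\cdot D)^2\le3\vartheta^2|D|^2.
\]
Since $\ell_k=1$ and $0<\ell\cdot D\le|D|/2$, there is $j\ne k$ with
$|D_j|\ge c_1|D|$, where $c_1\in(0,1]$ depends only on $\Gamma$. (For $d=1$
this shows that the situation of Step 3 does not occur.) Using one of $w,w'$
as a trial point for $\psi(y+he_j)$ and the other for $\psi(y-he_j)$, we get
\[
\psi_{j,h}(y)\ge c_1h|D|-6\vartheta^2|D|^2.
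\]
Let $h$ be the integer power of two with
$12\vartheta^2|D|\le c_1h<24\vartheta^2|D|$. Then $\eta\le h\le CL$ by
\eqref{sizes} and $|D|\le2\sqrt d\,L$, and
\begin{equation}\label{curv}
\psi_{j,h}(y)\ge\frac{c_1h|D|}2\ge\frac{c_1^2h^2}{48\,\vartheta^2}.
\end{equation}

\smallskip
\emph{Step 4: large curvature is rare.}
Along any line parallel to $e_j$, the integral of $\psi_{j,h}$ equals $h^2$
times the total increase of the slope of $\psi$, so it is at most $2Lh^2$.
Let $Y_s$ be the closed set of $y$ with $|y|\le CL$ that satisfy
$\psi_{j,h}(y)\ge c_1^2h^2/(48\vartheta^2)$ for some $j\ne k$ and some power
of two $h\in[\eta,CL]$. By Markov's inequality and a union bound, its
$(d-1)$-dimensional measure is at most $CL^{d-1}(\eta/s)^2\log(L/\eta)$.

Split $\EE\setminus A$ according to whether $b(y)-z_k$ lies in $[0,2\eta]$ or
in $(s,2s]$ with $s=2^i\eta$, $i\ge1$. In the latter case $y\in Y_s$ by Step
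3. Fubini's theorem gives
\[
|\EE\setminus A|\le CL^{d-1}\Big\{2\eta+\log(L/\eta)\sum_{i\ge1}
2^i\eta\,4^{-i}\Big\},
\]
which completes the proof of \eqref{two}.
\end{proof}

We can now state the main result. Put $\wg_n=\Pi_n(Z_n)$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, with $R_{n,k}$ and
$\Lambda_n$ nonrandom. For all $\delta,m,K>0$ there are $C$ and $n_0$ such
that
\begin{equation}\label{main}
E\big|g(\wh_{n,k})-g(\wg_{n,k})\big|
\le C\ep_n^{1-\delta}\,E\big|g(\wg_{n,k})\big|+C\ep_n^K
\end{equation}
for all $n\ge n_0$, all $k$, and all monotone $g:\R\to\R$ with
$|g(x)|\le(1+|x|)^m$. The constants $C$ and $n_0$ depend on the
regularization terms only through the sequence $(\Lambda_n)$.
\end{thm}

\begin{proof}
Enlarge $\xi_n$ so that $|\Delta_n-Z_n|\le\ep_n\xi_n$. Use the localization
leading to \eqref{inS}, with $\Pi$ the lexicographically smallest point of
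$S_0$. On $G_n$ we then have $|Z_n|\le2\sqrt L\le L$ and $\wg_n=\Pi(Z_n)$.
After enlarging the constant in $\eta_n$, we also have
$\wh_n\in S_{\eta_n}(Z_n)$. Since $\kappa<1/(\nu+5)$, Lemma
\ref{lem:boundary} applies with $\eta=\eta_n$.

Let $H$ be a half-line. If $G_n$ occurs and exactly one of $\wh_{n,k}$ and
$\wg_{n,k}$ lies in $H$, then $Z_n\in\EE$. Also,
$P(\Pi_k(Z_n)\in H)\le P(\wg_{n,k}\in H)+P(G_n^c)$. Choosing $\kappa$ so
small that $L^{4d}\eta_n\log(L/\eta_n)\le C\ep_n^{1-\delta}$, we obtain
\begin{equation}\label{half}
E\big|1_H(\wh_{n,k})-1_H(\wg_{n,k})\big|
\le C\ep_n^{1-\delta}P(\wg_{n,k}\in H)+C\ep_n^{K+1},
\end{equation}
uniformly in $H$. This is trivially true for $H=\emptyset$ and $H=\R$ too.

For monotone $g$, the left side of \eqref{main} is the integral over $x>0$ of
the sum of the left sides of \eqref{half} for $H=\{g>x\}$ and $H=\{g<-x\}$.
By \eqref{half}, the integral over $x\le1/\ep_n$ is bounded by the right side
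of \eqref{main}. The remaining integral is at most
\[
\ep_n^{K+1}E\big[|g(\wh_{n,k})|^{K+2}+|g(\wg_{n,k})|^{K+2}\big].
\]
This is $O(\ep_n^K)$, because every moment of $\wh_n$ and $\wg_n$ is
$O(\ep_n^{-1})$ by Theorem \ref{thm:pldi}, \eqref{Pibound} and Assumption
\ref{A2}.2.
\end{proof}

\begin{cor}\label{cor:mixed}
Under the assumptions of Theorem \ref{thm:main}, the following hold for all
$\delta,K>0$.
\begin{enumerate}
\item Uniformly over all products of intervals $\mathcal I\subset\R^d$,
\[
P(\wh_n\notin\mathcal I)=\big\{1+O(\ep_n^{1-\delta})\big\}\,
P(\wg_n\notin\mathcal I)+O(\ep_n^K).
\]
\item Let $B_n$ be nonrandom diagonal matrices whose norm is bounded by a
power of $\ep_n^{-1}$. For every $m\ge1$,
\[
E|B_n(\wh_n-\wg_n)|^m\le C\ep_n^{1-\delta}E|B_n\wg_n|^m+C\ep_n^K.
\]
\item For such $B_n$, the PLDI holds for $B_n\wh_n$ if and only if it holds
for $B_n\wg_n$. In that case $Ef(B_n\wh_n)-Ef(B_n\wg_n)\to0$ for all
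continuous $f$ of polynomial growth.
\end{enumerate}
\end{cor}

\begin{proof}
The complement of $\mathcal I$ is a union of at most $2d$ sets
$\{w_k\in H\}$, so the first claim follows from \eqref{half}. For the second,
apply \eqref{main} with a larger $K$ to $g(x)=\mathrm{sgn}(x)|x|^m$, and use
$|x-x'|^m\le2^{m-1}|g(x)-g(x')|$. The PLDI is equivalent to boundedness in
every $L^m$, so the second claim gives the equivalence in the third. If the
PLDI holds, then $B_n(\wh_n-\wg_n)\to0$ in every $L^m$. Uniform integrability
and uniform continuity of $f$ on compact sets complete the proof.
\end{proof}

The choice $\mathcal I=(-r,r)^d$ gives a two-sided version of \eqref{pldi}.
Taking $\{0\}$ for the zero components and $\R$ for the others gives the
probability of over-selection. In the third claim, $B_nA_n^{-1}$ may be the
actual mixed rate of the estimator. The case $B_n=I_d$ with bounded
$\Lambda_n$ approximates the moments considered in \cite{MS}, whether or not
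they converge.

\begin{rem}
Theorem \ref{thm:main} remains true, with the same $\wg_n$, if the estimator
uses $\omega_{n,j}R_{n,j}$ with positive data-dependent weights
$\omega_{n,j}=1+\OO(\ep_n)$, for example estimated scales. Enlarge $\xi_n$ so
that $|\omega_{n,j}-1|\le\ep_n\xi_n$. Theorem \ref{thm:pldi} applies with
$\Lambda_n(1+\ep_n\xi_n)$, so only \eqref{inS} needs checking.

Work on $G_n$. Let $w'$ satisfy
$\Phi_{\Delta_n}(w')\le\Phi_{\Delta_n}(\wh_n)$, and put
$q_j=Q_j(w'_j)-Q_j(\wh_{n,j})$. Then $\sum_jq_j\le CL|w'-\wh_n|$. Optimality
of $\wh_n$ in its $j$th component gives $q_j\ge-CL|w'-\wh_n|$ for each $j$.
Hence $|\sum_j(\omega_{n,j}-1)q_j|\le C\ep_nL^2|w'-\wh_n|$, which is absorbed
by $\eta_n$.
\end{rem}

\subsection{Discussion}

\subsubsection{Bridge-type regularization}

Let $R_{n,j}(x)=\lambda_{n,j}|x|^\gamma$ with nonrandom $\lambda_{n,j}>0$ and
$0\le\gamma<1$. Throughout, $|x|^0$ means $1_{\{x\ne0\}}$. Fix $\theta_0$ and
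suppose that $J=\{j:\theta_{0,j}=0\}$ is not empty. Let
$\tilde\Gamma=((\Gamma^{-1})_{JJ})^{-1}$, and for $j\in J$ put
\[
\sigma_j^2=\tilde\Gamma_{jj},\quad
\mu_{n,j}=\lambda_{n,j}\Big(\frac{\rho_{n,j}}{\sigma_j}\Big)^\gamma,\quad
c_\gamma=\frac{2-2\gamma}{2-\gamma},\quad
\tau_{n,j}=\frac{\{2(1-\gamma)\mu_{n,j}\}^{1/(2-\gamma)}}{c_\gamma}.
\]
Write $\tau_n=\min_{j\in J}\tau_{n,j}$.

\begin{cor}\label{cor:bridge}
Let Assumptions \ref{A1}, \ref{A2}.1 and \ref{A3} hold with $\Sigma=\Gamma$.
Suppose that $\rho_{n,j}\lambda_{n,j}=O(\ep_n^{c})$ for some $c>0$ and all
$j\notin J$, that $\tau_n\to\infty$, and that $\tau_n^2=O(|\log\ep_n|)$. If
$k\in J$ and $\tau_{n,k}/\tau_n\to1$, then for every $m\ge0$,
\[
E|\hat\theta_{n,k}|^m\sim\sqrt{\frac2\pi}\,
\Big(\frac{c_\gamma\rho_{n,k}}{\sigma_k}\Big)^m
\tau_{n,k}^{m-1}\,e^{-\tau_{n,k}^2/2}.
\]
If $\Gamma$ is block diagonal, the minimum defining $\tau_n$ may be taken
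within the block of $k$.
\end{cor}

\begin{proof}
Replace $\ep_n$ by a small positive power of itself. For $j\notin J$, the
function $Q_{n,j}$ is at least $-C|x|$, and it is $O(\ep_n)$-Lipschitz on the
ball in Assumption \ref{A2}. So we may regard these terms as part of $M_n$.
After minimizing over the components outside $J$, the vector
$x=(\sigma_j\wg_{n,j})_{j\in J}$ minimizes
\[
\tfrac12\|x\|^2-Y\cdot x+\sum_{j\in J}\mu_{n,j}|x_j|^\gamma .
\]
Here $V$ is the correlation matrix of $\tilde\Gamma$, $\|x\|^2=V[x,x]$ and
$Y\sim N(0,V)$. If $\Gamma$ is block diagonal, this problem splits and we
keep only the block of $k$. Put $\|Y\|_*^2=V^{-1}[Y,Y]$, so that
$\|x\|\le2\|Y\|_*$.

Consider first the scalar problem of minimizing $v^2/2-yv+\mu_{n,j}|v|^\gamma$,
with solution $v_j(y)$. The minimum of $v/2+\mu_{n,j}v^{\gamma-1}$ over $v>0$
equals $\tau_{n,j}$ and is attained only at $c_\gamma\tau_{n,j}$. So
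$v_j(y)$ is zero for $|y|<\tau_{n,j}$ and non-zero for $|y|>\tau_{n,j}$, and
a non-zero solution has modulus in $[c_\gamma\tau_{n,j},|y|]$. By scaling,
$|v_j(y)|/\tau_{n,j}$ is a fixed function of $|y|/\tau_{n,j}$, with right
limit $c_\gamma$ at $1$. Mills' ratio gives
\begin{equation}\label{mills}
E|v_k(Y_k)|^m\sim\sqrt{2/\pi}\;c_\gamma^m\,\tau_{n,k}^{m-1}e^{-\tau_{n,k}^2/2}.
\end{equation}

Now suppose that $\|Y\|_*\le2\tau_n$ and that $x$ has two non-zero
components. Each of them solves a scalar problem, so both have modulus at
least $c_\gamma\tau_n$, while all components are $O(\tau_n)$. Strict
subadditivity gives
\[
\sum_j|x_j|^\gamma\ge(1+c)\Big(\sum_j|x_j|\Big)^\gamma\ge(1+c)\|x\|^\gamma.
\]
Since the minimum value is not positive, it follows that
\[
\|Y\|_*\ge\tfrac12\|x\|+(1+c)\min_j\mu_{n,j}\,\|x\|^{\gamma-1}
\ge(1+c)^{1/(2-\gamma)}\tau_n.
\]
Thus, for a small $c'>0$, the vector $x$ has at most one non-zero component
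on $\{\|Y\|_*<(1+c')\tau_n\}$. Since $V$ is non-singular, we may choose $c'$
so that at most one $|Y_j|$ reaches $\tau_n$ on this event. Hence
$x_k=v_k(Y_k)$ there almost surely.

The complementary event contributes $O(e^{-(1+c')\tau_n^2/2})$ to either
$m$th moment, so \eqref{mills} holds for $E|x_k|^m$ as well. This quantity is
bounded below by a power of $\ep_n$. It remains to apply Theorem
\ref{thm:main} to $|x|^m1_{\{x>0\}}$ and $|x|^m1_{\{x<0\}}$.
\end{proof}

A zero component of a sparse estimator converges in probability at every
rate. Corollary \ref{cor:bridge} shows that in $L^m$ it has a definite rate,
which depends on $m$.

\subsubsection{Sharpness}

In the following examples $\Gamma=\Sigma=I_d$ and $\rho_{n,k}=\ep_n$.

First let $d=1$, $Q_{n,1}=0$, $r_n=0$ and $\Delta_n=Z_n+\ep_n$. At
$x_n=|\log\ep_n|^{1/2}$ we have $P(\wg_n\ge x_n)=\ep_n^{1/2+o(1)}$, and the
relative error of $P(\wh_n\ge x_n)$ is asymptotic to $\ep_nx_n$. So
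\eqref{main} fails for $\delta=0$. The additive term cannot be removed
either, because $\wh_n$ is bounded for each $n$ and $\wg_n$ is not.

The component-wise form of the regularization is also essential. Let $d=2$,
$\Delta_n=Z_n=(Z_1,Z_2)$ and $r_n(w)=\ep_nw_1^2$. Take a term $Q_n(w)$ that
is finite only at $(0,0)$, $(2,0)$ and $(1,\ep_n^2)$, where $|w|^2/2+Q_n(w)$
equals $0$, $0$ and $\ep_n/2$ respectively. Then $Q_n\ge-2$. The event
$\{\wg_{n,2}>0\}$ requires $Z_2\ge1/(2\ep_n)$, so its probability is
$O(\ep_n^K)$ for every $K$. But $\wh_{n,2}>0$ whenever $Z_2>0$ and
$3\ep_n/2<Z_1<5\ep_n/2$, an event with probability of order $\ep_n$. Hence
\eqref{main} fails.

\section{Ergodic diffusion observed at high frequency}\label{sec:diff}

We return to the model of \cite[Section 4]{MS}, the multidimensional equation
\[
dX_t=a(X_t,\alpha)\,dW_t+b(X_t,\beta)\,dt,\qquad
\theta=(\alpha,\beta)\in\Theta_\alpha\times\Theta_\beta,
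\]
observed at times $jh$, $0\le j\le n$, where $h=h_n$. Put $T=T_n=nh$,
$A_n=\diag(n^{-1/2}I_p,T^{-1/2}I_q)$ and $\mathsf c=aa^\top$. A subscript
$j-1$ means evaluation at $X_{(j-1)h}$, and $\Delta_j$ is the increment over
$((j-1)h,jh]$. The principal part is
\[
M_n(\theta)=\frac12\sum_{j=1}^n\Big\{\log\det\mathsf c_{j-1}(\alpha)
+\frac1h\mathsf c_{j-1}^{-1}(\alpha)
\big[(\Delta_jX-hb_{j-1}(\beta))^{\otimes2}\big]\Big\}.
\]

\begin{assum}\label{D}\
\begin{enumerate}
\item Uniformly in $\theta\in\overline\Theta$, the coefficients $a$ and $b$
are Lipschitz in $x$, and their derivatives $\p_x^i\p_\theta^j$, $i\le2$,
$j\le4$, are continuous and of polynomial growth. Also
$\inf\det\mathsf c>0$.
\item The process $X$ is stationary and exponentially strong mixing, and its
marginal law $\pi_0$ has all moments.
\item The functions
\begin{align*}
\overline M^a(\alpha)&=\frac12\int\Big\{
\log\frac{\det\mathsf c(x,\alpha)}{\det\mathsf c(x,\alpha_0)}
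+\mathrm{Tr}\big(\mathsf c^{-1}(x,\alpha)\mathsf c(x,\alpha_0)-I\big)
\Big\}\pi_0(dx),\\
\overline M^b(\theta)&=\frac12\int\mathsf c^{-1}(x,\alpha)
\big[(b(x,\beta)-b(x,\beta_0))^{\otimes2}\big]\pi_0(dx)
\end{align*}
satisfy $\overline M^a(\alpha)\ge\chi'|\alpha-\alpha_0|^2$ and
$\overline M^b(\alpha_0,\beta)\ge\chi'|\beta-\beta_0|^2$ for some $\chi'>0$.
\item $n^{-1+\iota}\le h_n\le n^{-1/2-\iota}$ for some $\iota>0$.
\end{enumerate}
\end{assum}

These are the conditions of \cite[Section 4]{MS}, with stationarity and
polynomial bounds on $h_n$ added. Put
$\Gamma=\diag(\p_\alpha^2\overline M^a(\alpha_0),
\p_\beta^2\overline M^b(\theta_0))$, which is positive definite.

We use two standard estimates. With the coefficients evaluated at $\theta_0$
and $E_{j-1}$ denoting conditional expectation at time $(j-1)h$, It\^o's
formula (see \cite{Kes}) shows that $D_j=\Delta_jX-hb_{j-1}$ satisfies
\begin{equation}\label{ito}
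D_j=a_{j-1}\Delta_jW+\OO(h),\quad E_{j-1}D_j=\OO(h^2),\quad
E_{j-1}D_j^{\otimes2}=h\mathsf c_{j-1}+\OO(h^2).
\end{equation}
Rosenthal's inequality for mixing sequences \cite[Section 1.4]{Dou}, applied
to blocks of $\lceil1/h\rceil$ terms, gives for $F$ of polynomial growth
\begin{equation}\label{erg}
\frac1l\sum_{j=1}^lF(X_{(j-1)h})-\pi_0(F)=\OO\big((lh)^{-1/2}\big),
\qquad lh\ge1.
\end{equation}
Note that $\sqrt h\le T^{-1/2}$. Combining \eqref{ito} and \eqref{erg} with
Burkholder's inequality, and using Sobolev's inequality for the supremum over
$\theta$ as in \cite[Section 6]{Yos11}, we get for $0\le i\le2$
\begin{equation}\label{unif}
\sup_\theta\big|\p_\alpha^{i+1}(n^{-1}M_n-\overline M^a)\big|
+\sup_\theta\big|\p_\theta^i\p_\beta(T^{-1}M_n-\overline M^b)\big|
=\OO(T^{-1/2}).
\end{equation}
In particular, the mixed block of the Hessian of $\M_n$ is $\OO(\sqrt h)$,
and $\p^2\M_n(w)=\Gamma+\OO(T^{-1/2})(1+|w|)$ uniformly in $w$. So Assumption
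\ref{A2}.1 holds with $\Delta_n=-A_n\p_\theta M_n(\theta_0)$, $\nu=2$ and any
null sequence $\ep_n\ge T^{-1/2}$, once we know that $\Delta_n=\OO(1)$.

To treat the score, define, with the coefficients evaluated at
$(x,\theta_0)$,
\begin{gather*}
G(x,y)=\Big(-\tfrac12\p_\alpha\mathsf c^{-1}\big[(ay)^{\otimes2}-\mathsf c\big],
\ \mathsf c^{-1}[\p_\beta b,\,ay]\Big),\\
N_n=\frac1{\sqrt n}\sum_{j=1}^nG\big(X_{(j-1)h},h^{-1/2}\Delta_jW\big).
\end{gather*}
By \eqref{ito}, $\sqrt n(\Delta_n-N_n)$ is a sum of $n$ terms of order
$\OO(\sqrt h)$ whose conditional means are $\OO(h)$. Therefore
\begin{equation}\label{score}
\Delta_n=N_n+\OO(\sqrt n\,h),\qquad N_n=\OO(1).
\end{equation}
By \eqref{unif}, varying $\beta$ changes
$n^{-1/2}\p_\alpha M_n(\alpha_0,\beta)$ by $\OO(\sqrt n\,h)$ uniformly. Since
$T\ge n^\iota$, all the bounds \eqref{MS} of the Appendix now follow from
\eqref{unif} and \eqref{score}. Hence Assumption \ref{A1} holds. It remains
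to couple $N_n$ with a normal vector.

\begin{lem}\label{lem:couple}
For every $\delta>0$ there are $Z_n\sim N_d(0,\Gamma)$ such that
$N_n-Z_n=\OO(T^{-1/2+\delta})$.
\end{lem}

\begin{proof}
Fix a small $\kappa>0$, and call a quantity negligible if it is $O(T^{-K})$
for every $K$. Let $N(t)$, $t\le T$, be the continuous martingale with
terminal value $N_n$. The covariance matrix of $G(x,y)$ for standard normal
$y$ has $\pi_0$-mean $\Gamma$. So \eqref{erg} and Burkholder's inequality
give
\begin{equation}\label{bracket}
\langle N\rangle_{lh}=\frac ln\big\{\Gamma+\OO\big((lh)^{-1/2}\big)\big\},
\qquad1\le lh\le T.
\end{equation}

\emph{Step 1: a crude coupling.}
We complete the bracket to a constant, a familiar device in the martingale
central limit theorem; see \cite{Bol}. Let $\sigma=T^{-1/2+\kappa}$ and
$\Gamma'=\Gamma+\sigma I_d$. Let $\tau$ be the minimum of $T$ and the first
time at which $\Gamma'-\langle N\rangle$ is singular. For an independent
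standard normal vector $U$, put
\[
Z'=N(\tau)+(\Gamma'-\langle N\rangle_\tau)^{1/2}U.
\]
The local martingale
$\exp(i\zeta\cdot N+\langle N\rangle[\zeta,\zeta]/2)$ is bounded up to time
$\tau$, so $Z'\sim N_d(0,\Gamma')$. The event
$\Omega_n=\{|\langle N\rangle_T-\Gamma|<\sigma\}$ has a complement of
negligible probability. On $\Omega_n$ we have $\tau=T$, and $Z'-N_n$ is,
given $(X,W)$, centered normal with covariance at most $2\sigma I_d$.

\smallskip
\emph{Step 2: $Ee^{i\zeta\cdot N_n}$ is negligible, uniformly for
$T^\kappa\le|\zeta|\le T^{1/2-\kappa}$.}
Estimates of this kind are standard in asymptotic expansions under mixing
\cite{GH}. We give a direct proof. Let
\[
\KK_lF(x)=E\big[e^{i\zeta\cdot N(lh)}F(X_{lh})\mid X_0=x\big],
\]
and let $P_l$ be the same operator with $\zeta=0$. These are contractions for
each norm $\|\cdot\|_K$ of $L^K(\pi_0)$, and $\KK_{l+l'}=\KK_l\KK_{l'}$.

Choose $l$ so that $v=(l/n)\Gamma[\zeta,\zeta]\asymp T^{\kappa/2}$. Then
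$cT^{5\kappa/2}\le lh\le CT^{1-3\kappa/2}$. Stop the local martingale
$\exp\{i\zeta\cdot N+(\langle\zeta\cdot N\rangle-v)/2\}$ at time $lh$, or
earlier if the bracket reaches $v+2$. The stopped value has conditional mean
$e^{-v/2}$ given $X_0$, and it differs from $e^{i\zeta\cdot N(lh)}$ by at
most $2|\langle\zeta\cdot N\rangle_{lh}-v|$. By \eqref{bracket},
\[
\|\KK_l1\|_K\le e^{-v/2}+Cv(lh)^{-1/2}\le CT^{-\kappa/2}.
\]

Next choose $l'$ with $l'h\asymp T^\kappa$, so that
$\zeta\cdot N(l'h)=\OO(T^{-\kappa/2})$. For $|F|\le1$ write
\[
\KK_{l+l'}F=\pi_0(F)\,\KK_l1+\KK_l(\KK_{l'}-P_{l'})F
+\KK_l\big(P_{l'}F-\pi_0(F)\big).
\]
The last term has negligible $L^K$ norm by mixing. H\"older's inequality
applied to the second term therefore gives
\[
\|\KK_{l+l'}F\|_K\le CT^{-\kappa/2}\|F\|_{2K}+\text{negligible}.
\]
Iterating, $\|\KK_{l+l'}^j1\|_1\le C_jT^{-j\kappa/2}$ for each fixed $j$.
Since $j(l+l')\le n$ for large $n$, this bounds
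$|Ee^{i\zeta\cdot N_n}|=|\pi_0(\KK_n1)|$.

\smallskip
\emph{Step 3: a density estimate with relative error.}
Let $U'$ be independent of everything else, with an even Schwartz density
whose characteristic function $\varphi$ vanishes outside the unit ball. Let
$p_n$ be the density of $N_n+\sigma U'$. Take a smooth, even, compactly
supported $\varphi_0$ equal to $1$ on the unit ball, and let $\Psi$ have
Fourier transform $\varphi(\sigma\zeta)\varphi_0(T^{-\kappa}\zeta)$. By
Fourier inversion and Step 2, $p_n(z)-E\Psi(z-N_n)$ is negligible, uniformly
in $z$.

The functions $T^{-d\kappa}\Psi(T^{-\kappa}\cdot)$ are bounded in the
Schwartz space. So $\Psi$ and its first two derivatives are
$O(T^{(d+2)\kappa})$, and they are negligible outside the ball of radius
$T^{-\kappa/2}$. Expand $\Psi(z-Z')$ about $z-N_n$. On $\Omega_n$ the linear
term has conditional mean zero, and $|Z'-N_n|^2\le\sigma T^\kappa$ except
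with negligible probability. With $b_n=T^{-1/2+(d+4)\kappa}$, we obtain
\[
|E\Psi(z-N_n)-E\Psi(z-Z')|\le Cb_nP\big(|z-Z'|\le2T^{-\kappa/2}\big)
+\text{negligible}.
\]

Let $\phi$ be the $N_d(0,\Gamma)$ density and let $|z|\le T^{\kappa/2}$. The
last probability is then at most $C\phi(z)$. By Fourier inversion again,
$E\Psi(z-Z')$ differs negligibly from the density of $Z'+\sigma U'$ at $z$.
That density is $\phi(z)\{1+O(\sigma T^{2\kappa})\}$ up to a negligible term,
because $P(|U'|>T^\kappa)$ is negligible. Thus
\[
|p_n(z)-\phi(z)|\le Cb_n\phi(z)+\text{negligible},\qquad|z|\le T^{\kappa/2}.
\]
Both densities give negligible mass to the rest of $\R^d$.

\smallskip
\emph{Step 4: the final coupling.}
Let $\mu=N_d(0,\Gamma)$. Applying Step 3 to a Borel set $A$ and to its
complement gives, uniformly in $A$,
\[
P(N_n+\sigma U'\in A)\le\mu(A)+Cb_n\min\{\mu(A),1-\mu(A)\}+\text{negligible}.
\]
The Gaussian isoperimetric inequality \cite{Bor} implies that
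\[
\mu(A^r)\ge\mu(A)+cr\min\{\mu(A),1-\mu(A)\},\qquad 0<r\le1.
\]
Hence $P(N_n+\sigma U'\in A)\le\mu(A^{Cb_n})+\text{negligible}$. Strassen's
theorem provides $Z_n\sim\mu$ with $|N_n+\sigma U'-Z_n|\le Cb_n$ except with
negligible probability. Since $N_n$, $U'$ and $Z_n$ are $\OO(1)$, we conclude
that $N_n-Z_n=\OO(b_n)$. Finally take $\kappa\le\delta/(d+4)$.
\end{proof}

Together with \eqref{score}, this proves the following.

\begin{cor}
Let Assumption \ref{D} hold. For every $\delta\in(0,1)$, Assumptions
\ref{A1}, \ref{A2}.1 and \ref{A3} hold with $\Sigma=\Gamma$ and
$\ep_n=(T_n^{-1/2}+\sqrt n\,h_n)^{1-\delta}$. Consequently, for nonrandom
lower semicontinuous $R_{n,k}$ with $\Lambda_n=n^{o(1)}$, Theorem
\ref{thm:main} and Corollary \ref{cor:mixed} hold with relative error
$O((T_n^{-1/2}+\sqrt n\,h_n)^{1-\delta})$ and additive error $O(n^{-K})$, for
any $\delta,K>0$.
\end{cor}

As an example, take the BIC-type regularization that charges $\frac12\log n$
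for each non-zero component of $\alpha$ and $\frac12\log T_n$ for each
non-zero component of $\beta$. Corollary \ref{cor:bridge} with $\gamma=0$
applies to each block. If $\alpha_{0,k}=0$ and $\beta_{0,l}=0$, it gives
\begin{gather*}
P(\hat\alpha_{n,k}\ne0)\sim\sqrt{\frac2{\pi n\log n}},\qquad
P(\hat\beta_{n,l}\ne0)\sim\sqrt{\frac2{\pi T_n\log T_n}},\\
E\hat\alpha_{n,k}^2\sim\frac1{\sigma_k^2}\sqrt{\frac{2\log n}{\pi n^3}}.
\end{gather*}
For the last quantity, moment convergence at the rate $A_n$ yields only
$o(1/n)$.

\appendix
\section{The conditions of Masuda and Shimizu}\label{app}

Let $\Theta=\Theta_\alpha\times\Theta_\beta$ and $A_n=\diag(sI_p,tI_q)$, where
$s=s_n\le t=t_n\to0$. Let $M_n$ be continuous on $\overline\Theta$ and of
class $C^3$ in $\Theta$. We use the following part of
\cite[Assumption 3.18]{MS}. There are $\delta\in(0,1]$, $\chi'>0$, nonrandom
functions $\widetilde M^a(\alpha)\ge\chi'|\alpha-\alpha_0|^2$ and
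$\widetilde M^b(\beta)\ge\chi'|\beta-\beta_0|^2$, and nonrandom symmetric
matrices $C_0(\beta)\ge\chi'I_p$ and $C_0\ge\chi'I_q$, such that the supremum
over $\theta$ of each of the following is $\OO(1)$:
\begin{equation}\label{MS}
\begin{gathered}
s^{-\delta}\big|s^2\{M_n(\alpha,\beta)-M_n(\alpha_0,\beta)\}
-\widetilde M^a(\alpha)\big|,\\
t^{-\delta}\big|t^2\{M_n(\alpha_0,\beta)-M_n(\theta_0)\}
-\widetilde M^b(\beta)\big|,\\
s^{-\delta}|s^2\p_\alpha^2M_n(\alpha_0,\beta)-C_0(\beta)|,\qquad
t^{-\delta}|t^2\p_\beta^2M_n(\theta_0)-C_0|,\\
s|\p_\alpha M_n(\alpha_0,\beta)|,\qquad t|\p_\beta M_n(\theta_0)|,\\
s^2|\p_\alpha^3M_n(\theta)|,\qquad t^2|\p_\beta^3M_n(\theta)|,\qquad
st^{2-\delta}|\p_\alpha\p_\beta^2M_n(\alpha,\beta_0)|.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:MS}
These conditions imply Assumptions \ref{A1} and \ref{A2}.1, with
$\Delta_n=-A_n\p_\theta M_n(\theta_0)$, $\Gamma=\diag(C_0(\beta_0),C_0)$,
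$\nu=4$ and any null sequence $\ep_n\ge t_n^{\delta/6}$.
\end{lem}

\begin{proof}
Let $1\le\zeta=\OO(1)$ dominate all quantities in \eqref{MS}. For $w=(u,v)$
and $\beta=\beta_0+tv$, write $\M_n(w)=F(u,v)+G(v)$, where
\[
F(u,v)=M_n(\alpha_0+su,\beta)-M_n(\alpha_0,\beta),\qquad
G(v)=M_n(\alpha_0,\beta)-M_n(\theta_0).
\]
Then $F\ge\chi'|u|^2-\zeta s^{\delta-2}$, and
\begin{equation}\label{taylor}
\big|F-s\,\p_\alpha M_n(\alpha_0,\beta)\cdot u-\tfrac12C_0(\beta)[u,u]\big|
\le\zeta(s^\delta|u|^2+s|u|^3).
\end{equation}
If $|u|\ge s^{-1+\delta/4}$, then $s^{\delta-2}\le|u|^{2-\delta/2}$. If
$1\le|u|\le s^{-1+\delta/4}$, then both $s^\delta$ and $s|u|$ are at most
$|u|^{-\delta/4}$. Using the first bound on $F$ in the former case and
\eqref{taylor} otherwise, we get
\[
F\ge\tfrac12\chi'|u|^2-3\zeta(1+|u|)^{2-\delta/4}
\ge\tfrac14\chi'|u|^2-C\zeta^{8/\delta}
\]
by Young's inequality. The same argument applies to $G$, and adding the two
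bounds gives Assumption \ref{A1}.

For one fixed $n$, one fixed sample point and each small $u$, the first line
of \eqref{MS} shows that $F$ is bounded in $\beta$. By \eqref{taylor} and
polarization, $\sup_\beta|C_0(\beta)|<\infty$. Therefore
\[
|F(u,v)|\le C\zeta(1+|u|)^3,\qquad
|\p_v^2F(u,v)|\le\zeta(t^\delta|u|+2t|v|),
\]
where the second bound comes from the last line of \eqref{MS}.

We now use twice the elementary inequality
\begin{equation}\label{landau}
|f'(0)|\le\frac2b\sup_{[0,b]}|f|+b\sup_{[0,b]}|f''|.
\end{equation}
We start from points with $|w|\le2t^{-1/2}$, so all segments involved lie in
$\mathbb{U}_n$ for large $n$. Applying \eqref{landau} to $F$ in the
$v$-directions with $b=t^{-\delta/3}$ gives
$|\p_vF|\le C\zeta t^{\delta/3}(1+|w|)^3$. Combining this with \eqref{taylor}
at $v=0$ and its analogue for $G$, we find
\[
|r_n(w)|\le C\zeta t^{\delta/3}(1+|w|)^4 .
\]
The second derivative of $r_n$ in each coordinate direction is at most
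$C\zeta(1+|w|)$ in modulus. So \eqref{landau} with $b=t^{\delta/6}$ yields
$|\p r_n(w)|\le C\zeta t^{\delta/6}(1+|w|)^4$ for $|w|\le t^{-1/2}$. This
proves Assumption \ref{A2}.1.
\end{proof}

\noindent\textbf{Acknowledgement.} Step 4 of the proof of Lemma
\ref{lem:boundary} bounds the near-singular set of a convex function by
integrating its second derivatives. This idea follows Carlier, Delalande and
M\'erigot \cite{CDM}.

\end{document}
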